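\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\RC}{R_{\mathrm{C}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof for Centralized Coded Caching\\ with User Cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Yin, You, Geng and Wu gave an upper bound on the transmission delay of a caching network in which a server and several reconfigurable groups of users transmit at the same time. We prove their bound by writing down one transmission slot and repeating it under every relabeling of the users. A single count shows that every missing packet is delivered and gives the delay, so no allocation of load between the server and the users has to be computed. The argument allows groups of unequal size, which strictly improves the bound for some parameters. We also give a short proof of order optimality, with the multiplicative gap lowered from 31 to 8. As in the original results, the file size tends to infinity and there are at least as many files as users.
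\end{abstract}

\begin{IEEEkeywords}
Coded caching, user cooperation, transmission delay, symmetry
\end{IEEEkeywords}

\section{Introduction}

Caches filled in quiet hours can reduce the traffic of a network in busy hours. Maddah-Ali and Niesen \cite{MN} showed that if each piece of the library is stored by $t$ users, then one coded transmission from a server can serve $t+1$ users. Ji, Caire and Molisch \cite{JCM} treated device-to-device networks without a server, where one transmission from a user serves $t$ others. Shariatpanahi, Motahari and Khalaj \cite{SMK} studied flexible networks, in which several servers address disjoint groups of users and the groups may change over time.

Chen, Yin, You, Geng and Wu \cite{Chen} considered a server and up to $\amax$ groups of users working in parallel. Their main theorem is an achievable delay $\RC$, which they show to be within a factor 31 of the optimum. Their proof divides each file into a server part and a user part, imposes a divisibility condition, distinguishes two ranges of the group size, and balances two separately computed rates. The step that all the user packets can be arranged into full parallel slots is asserted there and illustrated on an example, but no general schedule is given. The extended paper \cite{ChenLong} has the same bound and the same constant. It also starts from a load split and a divisibility condition, and it leaves a smaller gap to future work.

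In this paper we build the schedule first and choose the number of packets afterwards to fit it. Our contributions are the following.
\begin{itemize}
\item We give a short and complete proof of the main theorem of \cite{Chen}. It treats the server and the users by one rule, and its only combinatorial step is to count the permutations that map one set with a marked element to another.
\item The same proof gives a slightly stronger bound that contains no floor function.
\item We show that $\RC$ is within a factor 8 of the optimal delay for every cache size, when there are at least as many files as users. The proof uses one entropy inequality, and it does not need the factor-12 theorem of \cite{MN} on which \cite{Chen} relies.
\end{itemize}

The tools are known. The placement and the XOR messages come from \cite{MN,JCM}, and their use inside parallel groups of users alongside a server comes from \cite{Chen}. The closest precedent for our schedule is \cite[Sec.~IV]{SMK}, where servers holding the whole library run through all partitions of the users with given sizes and send fresh packets each time. Averaging a caching code over permutations of the users is also standard \cite{Tian}. What we add is to permute an entire slot, including the server's message, the senders and the sets of users that cache each packet. This settles the scheduling and the load allocation together.

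Section \ref{Sec_Model} gives the model and Section \ref{Sec_Results} the results. Section \ref{Sec_Scheme} proves the main theorem, and Section \ref{Sec_Conclusion} concludes. The lower bound and the gap are proved in the appendices.

\section{System Model and Problem Definition}\label{Sec_Model}

We use the network of \cite{Chen} and write $[n]\triangleq\{1,\ldots,n\}$. A server holds $N$ independent files $W_1,\ldots,W_N$, each consisting of $F$ uniform bits. There are $K$ users, where $2\le K\le N$, and an integer $\amax$ with $1\le\amax\le\lfloor K/2\rfloor$ is given.

In the placement phase, user $k$ stores a function $Z_k$ of the library that has at most $MF$ bits, where $0\le M\le N$. We measure the cache size by
\[
t\triangleq KM/N\in[0,K].
\]

In the delivery phase, user $k$ asks for $W_{d_k}$, and the vector $\mathbf d=(d_1,\ldots,d_K)$ is known to all nodes. In each channel use, the following transmissions take place together, without noise or interference.
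\begin{itemize}
\item The server may broadcast one bit, computed from the library and $\mathbf d$, to all users.
\item The users are partitioned into at most $\amax$ groups. In each group, one user may send one bit, computed from its cache and $\mathbf d$, to the other members.
\end{itemize}
The groups and the senders may change between channel uses, according to a schedule that does not depend on the contents of the files. At the end, each user estimates its file from its cache and the bits it has heard.

A delay $R$ is \emph{achievable} if, for every $\epsilon>0$ and all large $F$, some scheme serves every $\mathbf d$ in at most $(R+\epsilon)F$ channel uses, with error probability at most $\epsilon$ at each user. The \emph{optimal delay} $R^*(t)$ is the infimum of the achievable delays. It is nonincreasing in $t$, because memory may be left unused.

In the notation of \cite{Chen}, $R=\max\{R_1,R_2\}$. Here $R_1$ and $R_2$ are the normalized times for which the server and the cooperation network are busy, as they are computed in \cite[Sec.~IV]{Chen}.

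\section{Main Results}\label{Sec_Results}

For $t\in\{0,1,\ldots,K\}$, the bound in \cite[Theorem~1]{Chen} is
\begin{equation}\label{eq:RC}
\RC(t)\triangleq\min_{\alpha\in[\amax]}\frac{K-t}{1+t+\alpha\min\{\lfloor K/\alpha\rfloor-1,\,t\}}.
\end{equation}
For noninteger $t$, let $\RC(t)$ be the value of the lower convex envelope of these points.

\begin{Theorem}\label{Thm_Upper}
For every $t\in\{0,1,\ldots,K\}$ and every $\alpha\in[\amax]$, the delay
\begin{equation}\label{eq:main}
\frac{K-t}{1+t+\min\{K-\alpha,\,\alpha t\}}
\end{equation}
is achievable. For all $t\in[0,K]$, so is the lower convex envelope of these points. In particular, $R^*(t)\le\RC(t)$.
\end{Theorem}
\begin{proof}
The proof is given in Section \ref{Sec_Scheme}.
\end{proof}

Since $\alpha(\lfloor K/\alpha\rfloor-1)\le K-\alpha$, the value \eqref{eq:main} never exceeds the corresponding term of \eqref{eq:RC}. Theorem \ref{Thm_Upper} therefore contains the main theorem of \cite{Chen}, and Example~1 below shows that it can be strictly better. The denominator of \eqref{eq:main} is the number of packets delivered in one slot. The server contributes $1+t$ of them. Each of the $\alpha$ senders contributes up to $t$, but only $K-\alpha$ users are free to listen to them. A term of the form $K-\alpha$ also occurs in the decentralized bound of \cite[Theorem~4]{ChenLong}.

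\begin{Theorem}\label{Thm_Lower}
For $K\le N$ and $t\in[0,K]$,
\begin{equation}\label{eq:lower}
R^*(t)\ge\max\left\{\frac{K-t}{2K},\;\; K(1-t),\;\; \max_{s\in[K]}\frac{s\,(1-st/K)}{1+\amax}\right\}.
\end{equation}
\end{Theorem}
\begin{proof}
The proof is given in Appendix \ref{App_Converse}.
\end{proof}

The three terms come from the three cuts of \cite[Theorem~2]{Chen}. That theorem has $\lfloor N/s\rfloor$ where our argument gives $N/s$, so it follows from \eqref{eq:lower}.

\begin{Theorem}\label{Thm_Gap}
For $K\le N$ and $t\in[0,K]$,
\[
\RC(t)\le 8R^*(t).
\]
\end{Theorem}
\begin{proof}
The proof is given in Appendix \ref{App_Gap}.
\end{proof}

\section{Proof of Theorem \ref{Thm_Upper}}\label{Sec_Scheme}

If $t=K$, every user stores the library and nothing is sent. Fix an integer $0\le t<K$ and $\alpha\in[\amax]$.

\emph{Placement.} As in \cite{MN}, cut each file $W_n$ into $\binom Kt$ equal subfiles $W_{n,\cT}$, indexed by the $t$-subsets $\cT$ of $[K]$, and store $W_{n,\cT}$ at the users in $\cT$. Each cache holds a fraction $t/K=M/N$ of the library. Call $(k,\cS)$ a \emph{request} if $k\in\cS\subseteq[K]$ and $|\cS|=t+1$. It stands for the subfile $W_{d_k,\cS\setminus\{k\}}$, which user $k$ needs and all other users in $\cS$ have. The requests list exactly what has to be delivered.

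\emph{One slot.} Partition $[K]$ into groups $\cG_1,\ldots,\cG_\alpha$ whose sizes differ by at most one. In $\cG_j$, choose a sender $u_j$ and a set $\cA_j$ of $\min\{|\cG_j|-1,t\}$ other members. Extend $\cA_j\cup\{u_j\}$ to any $(t+1)$-set $\cS_j\subseteq[K]$. The sets $\cS_j$ only index subfiles, so they may overlap. Regard the server as sender $0$, with $\cA_0=\cS_0=[t+1]$. For $j=0,\ldots,\alpha$ in parallel, sender $j$ transmits
\begin{equation}\label{eq:xor}
\bigoplus_{k\in\cA_j}\bigl(\text{one packet of }W_{d_k,\cS_j\setminus\{k\}}\bigr).
\end{equation}
User $u_j$ can form its sum because $u_j\in\cS_j\setminus\cA_j$. Each $k\in\cA_j$ hears the sum and has the other terms in its cache, so it recovers its own. Thus the slot delivers one packet for each of the requests $(k,\cS_j)$ with $k\in\cA_j$. Counted with multiplicity, their number is
\[
D\triangleq\sum_{j=0}^{\alpha}|\cA_j|=1+t+\min\{K-\alpha,\,\alpha t\},
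\]
since the group sizes are either all at most $t+1$ or all at least $t+1$.

\emph{All relabelings.} Run this slot once for each permutation $\pi$ of $[K]$, with user $\pi(k)$ in the role of user $k$. Given two requests $(k,\cS)$ and $(k',\cS')$, exactly $t!\,(K-t-1)!$ permutations satisfy $\pi(k)=k'$ and $\pi(\cS)=\cS'$. Over the $K!$ slots, every request therefore occurs exactly
\[
L\triangleq D\,t!\,(K-t-1)!
\]
times. Cut every subfile into $L$ equal packets, number the occurrences of each request from $1$ to $L$, and use packet $l$ in \eqref{eq:xor} at occurrence $l$. Every user then obtains all its missing packets, whatever $\mathbf d$ is. Each slot lasts $F/\bigl(L\binom Kt\bigr)$ channel uses, so the delay is
\[
\frac{K!}{L\binom Kt}=\frac{K-t}{D},
\]
which is \eqref{eq:main}.

\emph{General $t$ and $F$.} We finish with the usual memory sharing. Write $t=\sum_{i=0}^K\lambda_i\, i$ as a convex combination. Apply a scheme with parameter $i$ to a separate segment of each file, of length $\lambda_iF$ rounded down to a multiple of that scheme's number of packets per file. The caches then hold at most $MF$ bits. The number of leftover bits per file is bounded independently of $F$, and the server sends the requested ones uncoded. The delay is the corresponding convex combination of delays, up to $O(1/F)$. This proves Theorem \ref{Thm_Upper}. \hfill$\square$

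\medskip
The scheme uses $D\,K!/(K-t)$ packets per file, which is in general far more than the number proposed in \cite{Chen}. Neither Theorem \ref{Thm_Upper} nor the theorem of \cite{Chen} restricts this number, because $F$ tends to infinity.

\medskip
\noindent\textbf{Example 1}: Let $K=N=5$ and $M=\alpha=\amax=2$, so that $t=2$. Take $\cG_1=\cS_1=\{1,2,3\}$ with $u_1=1$, and take $\cG_2=\{4,5\}$ with $u_2=4$ and $\cS_2=\{3,4,5\}$. With superscripts for packet numbers, the first slot is
\begin{align*}
\text{server:}&\quad W^1_{d_1,\{2,3\}}\oplus W^1_{d_2,\{1,3\}}\oplus W^1_{d_3,\{1,2\}},\\
\text{user 1:}&\quad W^2_{d_2,\{1,3\}}\oplus W^2_{d_3,\{1,2\}},\\
\text{user 4:}&\quad W^1_{d_5,\{3,4\}}.
\end{align*}
It delivers $D=6$ packets. Two requests occur twice in it, and each of them receives two different packets. Over the $120$ relabelings, each of the $30$ requests occurs $L=24$ times. A file has $240$ packets, so the delay is $1/2$, whereas \eqref{eq:RC} gives $3/5$.

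\section{Conclusions}\label{Sec_Conclusion}

The achievable delay of \cite{Chen}, and a slightly smaller one, follow from one transmission slot and the symmetry among the users. For $K\le N$, both are within a factor 8 of the optimum. We have not tried to minimize this constant or the number of packets. It would be useful to have an equally simple schedule for short files.

\appendices

\section{Converse Proof}\label{App_Converse}

We let the users ask for the files about which a given set of caches says least. For the network without cooperation, averaging over demands was used to sharpen the cut-set bound in \cite{WLG,WBW}. Inequality \eqref{eq:han} below is a standard consequence of the chain rule, in the spirit of Han's inequality.

Fix a scheme with at most $RF$ channel uses and error probability at most $\epsilon$, and let $s\in[K]$. Put $Z=(Z_1,\ldots,Z_s)$ and $h_n=H(W_n\mid Z,W_1,\ldots,W_{n-1})$. Then
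\[
\sum_{n=1}^N h_n=NF-H(Z)\ge(N-sM)F.
\]
Let $\cI\subseteq[N]$ index the $s$ largest of the $h_n$, and write $W_\cI=(W_n:n\in\cI)$. By the chain rule, and because conditioning does not increase entropy,
\begin{equation}\label{eq:han}
H(W_\cI\mid Z)\ge\sum_{n\in\cI}h_n\ge\frac sN(N-sM)F=s\Bigl(1-\frac{st}{K}\Bigr)F.
\end{equation}
Fix a demand vector in which users $1,\ldots,s$ ask for the $s$ files in $\cI$. Let $Y$ be any collection of transmitted bits that, together with $Z$, determines the estimates of these users. Fano's inequality gives $H(W_\cI\mid Z,Y)\le s(1+\epsilon F)$, and hence
\begin{equation}\label{eq:cut}
\frac{H(Y)}{F}\ge s\Bigl(1-\frac{st}{K}\Bigr)-s\Bigl(\epsilon+\frac1F\Bigr).
\end{equation}
We apply this in three ways.
\begin{itemize}
\item For $s=1$, let $Y$ be what user 1 hears. It has at most $2RF$ bits.
\item For $s=K$, let $Y$ be the server's signal, which has at most $RF$ bits. This suffices because $Z$ determines the signals of all users.
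\item For any $s$, let $Y$ be everything transmitted. It has at most $(1+\amax)RF$ bits.
\end{itemize}
Letting $F\to\infty$, $\epsilon\to0$ and $R\downarrow R^*(t)$ in \eqref{eq:cut} gives the three terms of \eqref{eq:lower}. \hfill$\square$

\section{Proof of Theorem \ref{Thm_Gap}}\label{App_Gap}

Write $a=\amax$. The case $t=K$ is trivial, since $\RC(K)=0$.

\begin{itemize}
\item Suppose $1\le t<K$, and put $i=\lfloor t\rfloor$ and $q=\lfloor K/a\rfloor$. Since $q\ge2$, we have $K<a(q+1)\le3a(q-1)$. At the point $i$ with $\alpha=a$, the denominator in \eqref{eq:RC} is therefore at least $\min\{(1+a)i,\,K/3\}$. The chord from this point to $(K,0)$ gives
\begin{equation}\label{eq:chord}
\RC(t)\le\max\left\{\frac{K-t}{(1+a)i},\;\frac{3(K-t)}{K}\right\}.
\end{equation}
As $1/2<K/(2t)\le K/2$, there is an $s\in[K]$ within $1/2$ of $K/(2t)$. For this $s$, the third term of \eqref{eq:lower} gives
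\[
(1+a)R^*(t)\ge\frac{K}{4t}-\frac tK\Bigl(s-\frac{K}{2t}\Bigr)^2\ge\frac{K}{4t}-\frac14=\frac{K-t}{4t}.
\]
Using this and the first term of \eqref{eq:lower} in \eqref{eq:chord}, we obtain
\begin{equation}\label{eq:ratio}
\RC(t)\le\max\{4t/\lfloor t\rfloor,\,6\}\,R^*(t)\le8R^*(t).
\end{equation}

\item Suppose $0\le t<1$. The second term of \eqref{eq:lower} gives $K(1-t)\le R^*(t)$, and \eqref{eq:ratio} gives $\RC(1)\le6R^*(1)\le6R^*(t)$. Since $\RC(0)=K$,
\[
\RC(t)\le(1-t)K+t\,\RC(1)\le7R^*(t).
\]
\end{itemize}
This proves Theorem \ref{Thm_Gap}. \hfill$\square$

\end{document}
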